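# A chaining criterion for Lipschitz random approximate solutions of parametric generalized weak vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Without concavity, the approximate solution mapping of a parametric generalized weak vector equilibrium problem may fail to be lower semicontinuous and may have no continuous selection. In this paper, we determine when approximate solutions can still be chosen at random so that their mean displacement is Lipschitz in the data. The feasible set is a closed, bounded and separable subset of a Banach space. The problems are only assumed to be lower semicontinuous in the first variable and solvable at some smaller tolerance. We prove that such a choice exists for all these problems, with arbitrary parameter sets, if and only if a generic chaining functional of the feasible set with exponent 2/3 is finite. This functional gives the best worst-case Lipschitz constant up to universal factors. It is of order n for the unit ball of any n-dimensional normed space, and of the order of the sum of the semiaxes for an ellipsoid in Hilbert space.

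*Keywords:* Parametric generalized weak vector equilibrium problems, approximate solution mappings, random selections, Lipschitz continuity, generic chaining.

*2020 MSC:* 49K40, 90C31, 54C65, 60G15.

## 1. Introduction

A basic question about a vector equilibrium problem is whether a small error in the data produces only a small error in the solution. For exact solutions, Cheng and Zhu [5] and Gong [9] obtained continuity by scalarization under strict monotonicity. For approximate solutions, which are what numerical methods return, semicontinuity was studied by Anh and Khanh [2] and by Li and Li [13]. Lipschitz and Hölder estimates were given in [3, 14]; see also [18, Theorem 7.69] for convex minimization. Wang, Li and Zeng [23] proved lower semicontinuity for a parametric generalized weak vector equilibrium problem (in short, PGWVEP) without monotonicity. They used cone-concavity in the first variable, cone-subconvexlikeness in the second, and solvability of every scalarized problem at a smaller tolerance.

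It is natural to ask what stability remains when concavity and convexity are removed as well. The approximate solution set can then lose a whole component under an arbitrarily small perturbation, and every selection can be forced to jump (Example 3.7). The quantitative selection theorems for convex-valued mappings [4, 8, 17] do not apply.

On the other hand, a randomly chosen solution can jump with small probability. This idea underlies the exponential mechanism of McSherry and Talwar [16] and the Lipschitz continuous algorithms of Kumabe and Yoshida [12]. For minimization over N points with tolerance t, Epasto, Mahdian, Mirrokni and Zampetakis [7] showed that the best Lipschitz constant, from the supremum norm to total variation, is of order (log N)/t. This bound diverges as a discretization of an infinite feasible set is refined, and it ignores the distances between feasible points.

The aim of this paper is to determine the best constant, up to universal factors, for a general feasible set E. For $p\ge1$ put

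$$\Gamma_p(E)=\inf_{(T_n)}\ \sup_{x\in E}\Big(\sum_{n\ge0}\big(2^n\,d(x,T_n)^p\big)^{2/3}\Big)^{3/2},\tag{1.1}$$

where the $T_n\subset E$ are nonempty, $|T_0|=1$ and $|T_n|\le2^{2^n}$. Let E be closed, bounded and separable in a Banach space. Consider problems that are lower semicontinuous in the first variable and solvable at a tolerance $t_0$, and let $\delta(\mu,\nu)$ be the uniform distance between the data at the parameters μ and ν. We prove the following.

- If $\Gamma_p(E)<\infty$, every such problem has random approximate solutions $\xi(\mu,t)$, all defined on one probability space, with
$$\mathbb E\|\xi(\mu,t)-\xi(\nu,s)\|^p\le C_p\,\Gamma_p(E)\,\frac{\delta(\mu,\nu)+|t-s|}{\max\{t,s\}-t_0},\qquad t,s>t_0.\tag{1.2}$$
For each μ and all but countably many t, the law of $\xi(\mu,t)$ has the whole approximate solution set as its support.
- Up to a factor depending only on p, no smaller constant works for all such problems. If $\Gamma_p(E)=\infty$, there is a problem for which no finite constant works.

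The converse is a worst-case statement, and its parameter space is infinite-dimensional. The existence result makes no claim about computational cost.

Functionals such as (1.1) come from Talagrand's theory of stochastic processes [21]. The exponent 2/3 appears because the tolerance is shared among the scales of E in $\ell_1$, whereas a bounded perturbation is shared among them in $\ell_2$. To our knowledge, neither (1.2) nor its converse has been obtained before.

Several tools are borrowed. The sampling rule is a form of McFadden's nested logit model [15], and related entropies on trees are used in [6]. The coupling by exponential clocks is known [1]. Lemma 4.2 adapts Talagrand's greedy partitioning argument [20]; see also [11]. Lemma 4.3 uses the Riesz product of Salem and Zygmund [19].

Section 2 fixes the notation. In Section 3, we prove (1.2). In Section 4, we prove the converse. In Section 5, we evaluate the constant for finite-dimensional sets and ellipsoids.

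## 2. Preliminaries and notations

Throughout, X is a real Banach space, $E\subset X$ is closed, bounded and separable, and $D=\operatorname{diam}E>0$. We fix $p\ge1$. We write $a\lesssim b$ if $a\le C_pb$ with $C_p$ depending only on p, and $a\asymp b$ if $a\lesssim b\lesssim a$. The closed ball with centre x and radius r is $B(x,r)$.

Let $Y\neq\{0\}$ be a real Hausdorff topological vector space, $C\subset Y$ a pointed closed convex cone, and $c_0\in\operatorname{int}C$. Let Λ be a nonempty set and $F:E\times E\times\Lambda\to2^Y\setminus\{\emptyset\}$. As in [23], the approximate solution mapping of PGWVEP is

$$S(\mu,t)=\{x\in E:[F(x,y,\mu)+tc_0]\cap(-\operatorname{int}C)=\emptyset,\ \forall y\in E\}.$$

We use two assumptions.

**(A1)** For all $y\in E$ and $\mu\in\Lambda$, the mapping $F(\cdot,y,\mu)$ is lower semicontinuous (in short, l.s.c.).

**(A2)** There is $t_0\ge0$ such that $S(\mu,t_0)\ne\emptyset$ for all $\mu\in\Lambda$.

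Assumption (A1) is used only to ensure that $S(\mu,t)$ is closed.

**Definition 2.1.** The *data distance* $\delta(\mu,\nu)\in[0,\infty]$ is the infimum of all $r\ge0$ such that, for all $x,y\in E$,

$$F(x,y,\mu)\subset F(x,y,\nu)+C-rc_0,\qquad F(x,y,\nu)\subset F(x,y,\mu)+C-rc_0.$$

For $r>0$, the set $C-rc_0$ is a neighborhood of zero. Hence the uniform continuity assumed in [23] implies $\delta(\mu,\mu_0)\to0$ as $\mu\to\mu_0$. If Y is normed, δ is at most a constant times the supremum over x, y of the Hausdorff distances between the values of F.

**Definition 2.2.** A *random approximate solution* is a family of E-valued Borel random variables $\xi(\mu,t)$, defined on one probability space, such that $\xi(\mu,t)\in S(\mu,t)$.

We recall the nonlinear scalarization of [10]. For $z\in Y$, the set $\{t:z+tc_0\in-\operatorname{int}C\}$ is an interval $(-\infty,\chi(z))$ with $\chi(z)\in\mathbb R$. Moreover, $\chi(z+c-rc_0)\le\chi(z)+r$ for $c\in C$. Define

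$$g_\mu(x)=\sup\{\chi(z):z\in F(x,y,\mu),\ y\in E\}\in(-\infty,\infty].$$

Then

$$S(\mu,t)=\{g_\mu\le t\},\qquad g_\mu\le g_\nu+\delta(\mu,\nu).\tag{2.1}$$

For $t>t_0$ we put

$$S^-(\mu,t)=\operatorname{cl}\{g_\mu<t\},\qquad z_{\mu,t}(x)=\min\Big\{1,\frac{(t-g_\mu(x))_+}{t-t_0}\Big\}.$$

Thus $z_{\mu,t}=1$ on $S(\mu,t_0)$, and $z_{\mu,t}(x)>0$ exactly when $g_\mu(x)<t$.

**Lemma 2.3.** *If $t\ge s>t_0$, then*
$$\|z_{\mu,t}-z_{\nu,s}\|_\infty\le\frac{\delta(\mu,\nu)+t-s}{t-t_0}.$$

*Proof.* By (2.1), $|z_{\mu,t}-z_{\nu,t}|\le\delta(\mu,\nu)/(t-t_0)$. The difference $z_{\nu,t}-z_{\nu,s}$ is a nonnegative piecewise affine function of $g_\nu$. It is largest at $g_\nu=s$, where it equals $(t-s)/(t-t_0)$. □

**Lemma 2.4** (see [1]). *Let $e_1,\dots,e_N$ be independent standard exponential variables. For a probability vector P, let $I(P)$ minimize $e_i/P_i$ over the indices with $P_i>0$. Then $I(P)$ has law P, and*
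$$\mathbb P\big(I(P)\ne I(Q)\big)\le\sum_i|P_i-Q_i|.$$

*Proof.* The first assertion is the usual formula for the minimum of independent exponential variables. Put $l_i=\min\{P_i,Q_i\}$, $u_i=\max\{P_i,Q_i\}$ and $d=\sum_i|P_i-Q_i|$. Both indices equal i if $e_i/l_i<e_j/u_j$ for all $j\ne i$. This event has probability at least $l_i/\sum_ju_j$. Summing over i gives $\mathbb P(I(P)=I(Q))\ge(1-d/2)/(1+d/2)\ge1-d$. □

**Lemma 2.5** (see [22, Chapters 2 and 7]).

(i) *The expected maximum of $n\ge2$ independent standard Gaussian variables is at least $c\sqrt{\log n}$, where $c>0$ is universal.*

(ii) *If G is a centered Gaussian vector in $\mathbb R^N$ and f is bounded and $C^1$ with bounded gradient, then $\mathbb E[G_if(G)]=\sum_j\mathbb E[G_iG_j]\,\mathbb E[\partial_jf(G)]$.*

## 3. Lipschitz continuity of random approximate solutions

In this section, we first build a tree of partitions of E. We then construct a sampling rule on finite subsets, and finally pass to the limit.

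**Lemma 3.1.** *Let $\Gamma_p(E)<\infty$. Then E is compact. Moreover, there are successively finer finite partitions $\mathcal A_0=\{E\},\mathcal A_1,\dots$ of E, and numbers $q_A\ge2$ attached to the cells of each level, with the following properties. Here $A_n(x)$ denotes the cell of $\mathcal A_n$ containing x.*

(i) *The largest diameter of a cell of $\mathcal A_n$ tends to zero, and each cell of $\mathcal A_n$ contains at most $\exp(2^{n+2})$ cells of $\mathcal A_{n+1}$.*

(ii) *For every $x\in E$,*
$$\sum_{n\ge0}\frac{2^{n+2}}{q_{A_n(x)}}\le\frac12,\qquad \sum_{n\ge0}q_{A_n(x)}^2\,(\operatorname{diam}A_n(x))^{2p}\lesssim\Gamma_p(E)^2.\tag{3.1}$$

*Proof.* Choose $(T_n)$ for which the supremum in (1.1) is at most $2\Gamma_p(E)$. Then $d(x,T_n)\to0$ uniformly, so the closed set E is compact.

Let $\pi_n(x)$ be a nearest point to x in $T_n$. Let $r_n(x)$ be the smallest of the numbers $2^{-i}D$, $0\le i\le2n$, that is at least $d(x,T_n)$. Then
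$$r_n(x)\le2d(x,T_n)+4^{-n}D.$$
Let $\mathcal A_n$ be the partition according to the values of $(\pi_k,r_k)_{k\le n}$. We have $\operatorname{diam}A_n(x)\le2r_n(x)$. Each cell of $\mathcal A_n$ splits into at most $2^{2^{n+1}}(2n+3)\le\exp(2^{n+2})$ cells. This proves (i).

For $A=A_n(x)$ put $a_A=2^{n+2}(2r_n(x))^p$, and let $H=\sup_x\sum_na_{A_n(x)}^{2/3}$. The term $n=0$ of (1.1) shows that $\Gamma_p(E)\ge(D/2)^p$. Consequently,
$$H\lesssim\Gamma_p(E)^{2/3}+D^{2p/3}\lesssim\Gamma_p(E)^{2/3}.$$
Set $q_A=2^{n+3}Ha_A^{-2/3}$, which is at least 2. The first sum in (3.1) equals $(2H)^{-1}\sum_na_{A_n(x)}^{2/3}\le1/2$. The second is at most $4H^2\sum_na_{A_n(x)}^{2/3}\le4H^3$. □

**Lemma 3.2.** *Let $\Gamma_p(E)<\infty$ and let $M\subset E$ be finite and nonempty. There are M-valued random variables $\xi_z$ on one probability space, indexed by the functions $z:M\to[0,1]$ with $\max z=1$, such that*

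(i) $z(\xi_z)>0$;

(ii) $\mathbb E\|\xi_z-\xi_{z'}\|^p\lesssim\Gamma_p(E)\|z-z'\|_\infty$;

(iii) *for all $x\in M$ and $k\ge1$,*
$$\mathbb P\big(\xi_z\in A_k(x)\big)\ge\prod_{n<k}\exp(-2^{n+2})\big(e^{-1/2}z(x)\big)^{q_{A_n(x)}}.$$

*Proof.* Choose J such that $\mathcal A_J$ separates the points of M. The cells of levels $0,\dots,J$ that meet M form a tree, whose leaves we identify with M. Let $N_A$ be the number of children of A in this tree.

*Step 1: the sampling rule.* We define $\xi_z$ for every nonzero $z:M\to[0,1]$. Put $Z(x)=z(x)$ at the leaves. At an internal node A, put
$$Z(A)=\Big(\frac1{N_A}\sum_{B}Z(B)^{q_A}\Big)^{1/q_A},\qquad P(B|A)=\frac{Z(B)^{q_A}}{N_AZ(A)^{q_A}}.\tag{3.2}$$
Here B ranges over the children of A, and $P(\cdot|A)$ is defined when $Z(A)>0$.

Attach independent standard exponential variables to the nodes, using the same variables for all z. Start at the root, and at each node A choose a child by applying Lemma 2.4 to $P(\cdot|A)$. This gives a random branch $\mathbf A_0,\dots,\mathbf A_J$, whose leaf is $\xi_z$. Only nodes with $Z>0$ are visited, which proves (i).

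For a child B of A we have $Z(A)\ge N_A^{-1/q_A}Z(B)$. Hence Lemma 3.1 gives
$$e^{-1/2}z(x)\le Z(A)\le1\qquad(x\in A\cap M).\tag{3.3}$$
Together with (3.2), this proves (iii) for $k\le J$. For $k>J$, the event is still $\{\xi_z=x\}$ and the additional factors are at most one.

*Step 2: a negative moment.* Since $q_A\ge2$, the inequality between power means gives
$$\sum_{B:Z(B)>0}P(B|A)Z(B)^{-2}=\frac{1}{N_AZ(A)^{q_A}}\sum_{B:Z(B)>0}Z(B)^{q_A-2}\le Z(A)^{-2}.$$
Iterating and using (3.3), we obtain
$$\mathbb E\,z(\xi_z)^{-2}\le Z(E)^{-2}\le e\,(\max z)^{-2}.\tag{3.4}$$

*Step 3: comparison of two branches.* For distinct $x,y\in M$, let $\varrho(x,y)=(\operatorname{diam}A)^p$, where A is the last cell containing both points. Put $\varrho(x,x)=0$. Then ϱ is an ultrametric and $\varrho(x,y)\ge\|x-y\|^p$.

Let $\max z=\max z'=1$ and $z_s=(1-s)z+sz'$ for $0\le s\le1$. Then $\max z_s\ge1/2$. We use the subscript s for the objects constructed from $z_s$, and write $P_s(A)$ for the probability of visiting A. The event that two branches both reach A is independent of the exponential variables of its children. So Lemma 2.4 gives, for $s'$ sufficiently close to s,
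$$\mathbb E\varrho(\xi_s,\xi_{s'})\le\sum_{A}P_s(A)(\operatorname{diam}A)^p\sum_B|P_s(B|A)-P_{s'}(B|A)|.\tag{3.5}$$
The outer sum is over the internal nodes with $Z_s(A)>0$. In particular, $f(s)=\mathbb E\varrho(\xi_0,\xi_s)$ is continuous on $[0,1]$.

*Step 4: a martingale estimate.* For $0<s<1$, the set of nodes with $Z_s(A)>0$ does not depend on s. On these nodes put $m(A)=\frac d{ds}\log Z_s(A)$. Differentiating (3.2) gives
$$m(A)=\sum_BP_s(B|A)m(B),\qquad\frac d{ds}P_s(B|A)=q_AP_s(B|A)\big(m(B)-m(A)\big).$$
Thus $m_n=m(\mathbf A_n)$ is a martingale along the branch for $z_s$. Its last term is $m_J=(z'-z)(\xi_s)/z_s(\xi_s)$. By orthogonality of the increments and (3.4),
$$\sum_{n<J}\mathbb E(m_{n+1}-m_n)^2\le\mathbb Em_J^2\le4e\|z-z'\|_\infty^2.$$
By (3.5), the upper right derivative of f at s is at most
$$\mathbb E\sum_{n<J}q_{\mathbf A_n}(\operatorname{diam}\mathbf A_n)^p\,|m_{n+1}-m_n|.$$
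The Cauchy–Schwarz inequality and (3.1) bound this by $C_p\Gamma_p(E)\|z-z'\|_\infty$. Since f is continuous and $f(0)=0$, the same bound holds for $f(1)$. This proves (ii). □

Now we establish the first main result.

**Theorem 3.3.** *Suppose that $\Gamma_p(E)<\infty$ and that* (A1) *and* (A2) *hold. Then there is a random approximate solution $\xi(\mu,t)$, $\mu\in\Lambda$, $t>t_0$, such that*
$$\mathbb E\|\xi(\mu,t)-\xi(\nu,s)\|^p\lesssim\Gamma_p(E)\,\frac{\delta(\mu,\nu)+|t-s|}{\max\{t,s\}-t_0}\tag{3.6}$$
*for all $\mu,\nu\in\Lambda$ and $t,s>t_0$. The support of the law of $\xi(\mu,t)$ is $S^-(\mu,t)$.*

*Proof.* Let $I=\Lambda\times(t_0,\infty)$. The sets $S^-(\mu,t)$ are nonempty and compact, and $S^-(\mu,t)\subset S(\mu,t)$ by (A1). So $\Omega=\prod_{(\mu,t)\in I}S^-(\mu,t)$ is a compact Hausdorff space of selections of S.

Consider pairs $(I',M)$ of nonempty finite sets $I'\subset I$ and $M\subset E$ such that M meets $S(\mu,t_0)$ whenever $(\mu,t)\in I'$. These pairs are directed by inclusion. By (A2), they exhaust I and E.

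For such a pair, define a random element of Ω as follows. Its coordinate $(\mu,t)\in I'$ is the variable of Lemma 3.2 for $z_{\mu,t}|_M$. Its other coordinates are fixed arbitrarily. The resulting laws are finitely supported. A subnet converges weakly* to a Radon probability measure $\mathbb P$ on Ω. Let $\xi(\mu,t)$ be the coordinate maps.

The integrand in (3.6) is continuous on Ω, so (3.6) follows from Lemmas 2.3 and 3.2 (ii).

Now let $g_\mu(x)<t$ and $r>0$, and choose $k\ge1$ with $A_k(x)\subset B(x,r)$. Once $(\mu,t)\in I'$ and $x\in M$, Lemma 3.2 (iii) gives a positive lower bound, independent of $(I',M)$, for the probability of $\{\xi(\mu,t)\in B(x,r)\}$. This event is closed, so the bound passes to $\mathbb P$. Hence the support contains $\{g_\mu<t\}$ and equals $S^-(\mu,t)$. □

**Remark 3.4.** For concave scalar problems, convexity of the graph of $t\mapsto S(\mu,t)$, as in [23, Lemma 3.1], gives a Hausdorff estimate of the form (3.6), with $p=1$ and D in place of $\Gamma_1(E)$. Theorem 3.3 keeps this dependence on the perturbation and on the tolerance, in the mean. It requires no concavity, convexity, monotonicity or modulus of continuity in x.

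If $p=1$ and the sets $S(\mu,t)$ happen to be convex, then $\mathbb E\,\xi(\mu,t)$ is an ordinary selection satisfying (3.6).

The next statement relates the theorem to lower semicontinuity.

**Corollary 3.5.** *Under the assumptions of Theorem 3.3, fix $\mu_0\in\Lambda$.*

(i) *For all but countably many $t>t_0$, the support of the law of $\xi(\mu_0,t)$ is $S(\mu_0,t)$.*

(ii) *Suppose that Λ is a topological space and $\delta(\mu,\mu_0)\to0$ as $\mu\to\mu_0$. For $t>t_0$, this support equals $S(\mu_0,t)$ if and only if $S(\cdot,\cdot)$ is l.s.c. at $(\mu_0,t)$.*

*Proof.* If $x\in S(\mu_0,t)\setminus S^-(\mu_0,t)$, then t is the infimum of $g_{\mu_0}$ over some member of a fixed countable base of E. This proves (i).

By (2.1), a point with $g_{\mu_0}(x)<t$ belongs to $S(\mu,s)$ for all $(\mu,s)$ near $(\mu_0,t)$. So $S(\mu_0,t)=S^-(\mu_0,t)$ implies lower semicontinuity. The converse follows by taking $\mu=\mu_0$ and letting s increase to t. □

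**Remark 3.6.** Theorem 3.3 does not contain [23, Theorem 3.8], which allows noncompact convex feasible sets. It covers problems for which the conclusion of that theorem is false, as the following example shows.

**Example 3.7.** Let $E=\Lambda=[-1,1]$, $0<t<1$ and
$$F(x,y,\mu)=\{(x^2-y^2+\mu(y-x))c_0\}.$$
Then $g_\mu(x)=1-x^2+\mu x+|\mu|$. For $x,\mu\in[0,1]$ we have $g_\mu(x)=2\mu+(1-x)(1+x-\mu)\ge2\mu$. Thus $1\in S(t/2,t)$, while $S(\mu,t)\cap[0,1]=\emptyset$ for $\mu>t/2$. So $S(\cdot,t)$ is not l.s.c.

Moreover, $S(1,t)\subset[-1,0)$, $S(-1,t)\subset(0,1]$, and $0\notin S(\mu,t)$ for every μ. So there is no continuous selection. Nevertheless, Theorem 3.3 with $t_0=0$ and $p=1$ gives $\mathbb E|\xi(\mu,t)-\xi(\nu,t)|\lesssim|\mu-\nu|/t$.

## 4. Optimality of the Lipschitz constant

In this section, we show that a set with large $\Gamma_p$ contains a large separated tree. On such a tree, Gaussian data force every random approximate solution to be sensitive.

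**Definition 4.1.** A *separated tree* in $A\subset E$ is a finite rooted tree whose leaves are distinct points of A, with the following property. Let $H_v$ be the set of leaves below the node v. Every internal node v has $n_v\ge2$ children and a number $s_v>0$ such that, for distinct children $w,w'$,
$$d(H_w,H_{w'})\ge s_v,\qquad\operatorname{diam}H_w\le s_v/2.$$
The *value* of the tree is
$$\min_{x}\sum_{v\prec x}(s_v^p\log n_v)^{2/3},$$
where x ranges over the leaves and v over the internal nodes on the branch to x. A single point is a tree of value zero. For nonempty A, let $\Theta(A)$ be the supremum of these values.

If w is an internal child of v, then $s_w\le\operatorname{diam}H_w\le s_v/2$.

**Lemma 4.2.** $\Gamma_p(E)\lesssim\Theta(E)^{3/2}$.

*Proof.* We may assume that $\Theta(E)<\infty$. Trees of height one show that E is totally bounded and that $D^{2p/3}\lesssim\Theta(E)$. Put $r_k=8^{-k}D$ and $\eta_k=2^{-k}\Theta(E)$.

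We construct successively finer partitions in which every cell of level k has a centre belonging to it, and lies within $r_k$ of that centre. The only cell of level zero is E.

Given a cell A of level k, put $R_1=A$. While $R_\ell\neq\emptyset$, choose $x_\ell\in R_\ell$ that maximizes $\Theta(R_\ell\cap B(x,r_{k+2}))$ over $x\in R_\ell$ up to the error $\eta_k$. Declare $R_\ell\cap B(x_\ell,r_{k+1})$ to be the child of A with centre $x_\ell$ and label ℓ, and remove it from $R_\ell$ to obtain $R_{\ell+1}$. The centres are more than $r_{k+1}$ apart, so the process stops.

Let $A''$ be a cell of level $k+2$ inside the child with label ℓ. For $i\le\ell$, both $A''$ and its centre lie in $R_i$. Therefore
$$\Theta\big(R_i\cap B(x_i,r_{k+2})\big)\ge\Theta(A'')-\eta_k.$$
The ℓ sets on the left have diameters at most $r_{k+1}/4$ and mutual distances at least $r_{k+1}/2$. If $\ell\ge2$, trees in these sets can be joined under a new root with $s=r_{k+1}/2$. This gives
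$$\Theta(A)\ge\big((r_{k+1}/2)^p\log\ell\big)^{2/3}+\Theta(A'')-\eta_k,$$
which also holds trivially for $\ell=1$. Let $\ell_k(x)$ be the label of the cell of level k containing x. Summing over k, we get
$$\sum_{k\ge1}\big((r_k/2)^p\log\ell_k(x)\big)^{2/3}\le4\Theta(E).\tag{4.1}$$

Give a cell with successive labels $\ell_1,\dots,\ell_k$ the weight $w=\sum_{i\le k}2\log_2(2\ell_i)$, the root having weight zero. Then
$$\sum_{\text{all cells}}2^{-w}\le\sum_{k\ge0}(\pi^2/24)^k<2.$$
Let $T_n$ consist of the centres of the cells with $w\le2^n-1$. Then $|T_0|=1$ and $|T_n|\le2^{2^n}$.

Fix x, and let $w_k$ be the weight of its cell of level k. Let $k(n)$ be the largest k with $w_k\le2^n-1$. Then $d(x,T_n)\le r_{k(n)}$ and $2^n\le2w_{k(n)+1}$. We group the indices n according to $k(n)$, and use the subadditivity of $u\mapsto u^{2/3}$ and the geometric decay of $r_k$. This gives
$$\sum_n\big(2^nd(x,T_n)^p\big)^{2/3}\lesssim\sum_{k\ge0}(r_k^pw_{k+1})^{2/3}\lesssim\sum_{i\ge1}\big(r_i^p\log(2\ell_i(x))\big)^{2/3}.$$
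By (4.1), the last sum is $\lesssim\Theta(E)+D^{2p/3}\lesssim\Theta(E)$. □

The following lemma is the main step of the converse.

**Lemma 4.3.** *Let M be the set of leaves of a separated tree of value $\theta>0$, and let $K,t>0$. Suppose that a probability vector $P(\mu)$ on M is given for every $\mu\in\mathbb R^M$, and that for all $\mu,\nu\in\mathbb R^M$,*

(i) $\langle\mu,P(\mu)\rangle\le\min\mu+t$;

(ii) $|\langle u,P(\mu)-P(\nu)\rangle|\le K\|\mu-\nu\|_\infty$ *whenever $|u(x)-u(y)|\le\|x-y\|^p$ for all $x,y\in M$.*

*Then $\theta^{3/2}\lesssim Kt$.*

*Proof.* By (ii), P is Lipschitz. Convolve it with a smooth probability density supported in $[-t/2,t/2]^M$. This preserves (ii), and it preserves (i) with 2t in place of t. So we may assume that P is smooth with bounded derivative.

*Step 1: weights.* Put $a_v=s_v^p\log n_v$. Let $\Sigma_v$ be the sum of $a_{v'}^{2/3}$ over the strict ancestors $v'$ of v. Define $b_v\ge0$ by
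$$b_v^2=\min\{1,(\Sigma_v+a_v^{2/3})/\theta\}-\min\{1,\Sigma_v/\theta\}.$$
Then $\sum_{v\prec x}b_v^2=1$ for every leaf x, and $a_v\ge\theta^{3/2}b_v^3$. Hence
$$\sum_{v\prec x}\sqrt{a_vb_v}\ge\theta^{3/4}.\tag{4.2}$$

*Step 2: Gaussian data.* For $v\prec x$, let $v[x]$ be the child of v on the branch to x. Attach independent standard Gaussian variables $\zeta_w$ to the nodes, and put
$$G(x)=\sum_{v\prec x}(s_v^pb_v)^{1/2}\zeta_{v[x]},\qquad m=\mathbb E\max_{x\in M}G(x).$$
Descend the tree by always choosing the child with the largest $\zeta_w$. Each choice is independent of the variables further down. By Lemma 2.5 (i), the conditional expected gain at v is at least $c\sqrt{a_vb_v}$. So (4.2) gives
$$m\ge c\,\theta^{3/4}.\tag{4.3}$$

*Step 3: factorization of the covariance.* Attach independent symmetric signs $\varepsilon_w$ to the nodes, independently of G. Define
$$u(x)=\sum_{v\prec x}s_v^p\varepsilon_{v[x]},\qquad h(y)=\operatorname{Im}\prod_{v\prec y}\big(1+\mathrm i\,b_v\varepsilon_{v[y]}\big).$$
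If the branches to x and y separate at v, the geometric decay of the scales gives
$$|u(x)-u(y)|\le4s_v^p\le4\|x-y\|^p.$$
Also $|h(y)|\le\prod_{v\prec y}(1+b_v^2)^{1/2}\le\sqrt e$.

Expanding the product shows that $\mathbb E[\varepsilon_wh(y)]=b_v$ if $w=v[y]$ for some $v\prec y$, and that it is zero otherwise. Therefore
$$\mathbb E[u(x)h(y)]=\sum_{\substack{v\prec x,\ v\prec y\\ v[x]=v[y]}}s_v^pb_v=\mathbb E[G(x)G(y)].\tag{4.4}$$

*Step 4: integration by parts.* Let $\lambda>0$, and write $P'$ for the derivative of P. By Lemma 2.5 (ii), (4.4) and assumption (ii),
$$\mathbb E\langle\lambda G,P(\lambda G)\rangle=\lambda^2\,\mathbb E\langle u,P'(\lambda G)h\rangle\ge-4\sqrt e\,K\lambda^2.$$
By (i) and the symmetry of G, the left side is at most $-\lambda m+2t$. Taking $\lambda=m/(8\sqrt eK)$ gives $m^2\le32\sqrt e\,Kt$. Together with (4.3), this completes the proof. □

Let $\Lambda_0$ be the space of real Lipschitz functions on E with the supremum norm, and define
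$$F_0(x,y,\varphi)=\{(\varphi(y)-\varphi(x))c_0\}.\tag{4.5}$$
For this problem, $g_\varphi=\varphi-\inf\varphi$ and $\delta(\varphi,\psi)\le2\|\varphi-\psi\|_\infty$. It satisfies (A1), and it satisfies (A2) for every $t_0>0$.

The lower bound needs less than Theorem 3.3 provides. The tolerance need only be met on average, and different pairs of parameters may use different couplings. We write $W_p(P,Q)^p$ for the infimum of $\int\|x-y\|^p$ over all couplings of P and Q.

**Theorem 4.4.** *Let $K,t>0$, and let $(P_\varphi)_{\varphi\in\Lambda_0}$ be Borel probability measures on E. Suppose that, for all $\varphi,\psi\in\Lambda_0$,*

(i) $\int(\varphi-\inf\varphi)\,dP_\varphi\le t$;

(ii) $W_p(P_\varphi,P_\psi)^p\le K\|\varphi-\psi\|_\infty$.

*Then $\Gamma_p(E)\lesssim\Theta(E)^{3/2}\lesssim Kt$.*

*Proof.* Fix a separated tree of value $\theta>0$ with leaf set M. Let σ be the least distance between two leaves. Let $\pi:E\to M$ be a Borel nearest point map, and put $U=\{x\in E:d(x,M)\le\sigma/4\}$. For $x,y\in U$ we have
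$$\|\pi(x)-\pi(y)\|\le2\|x-y\|.\tag{4.6}$$
For $\mu\in\mathbb R^M$ and $R>0$, define
$$\varphi_{\mu,R}(x)=\min_{v\in M}\big(\mu_v+R\|x-v\|\big).$$
Then $\inf\varphi_{\mu,R}=\min\mu$ and $\|\varphi_{\mu,R}-\varphi_{\nu,R}\|_\infty\le\|\mu-\nu\|_\infty$. By (i),
$$P_{\varphi_{\mu,R}}(E\setminus U)\le4t/(R\sigma).\tag{4.7}$$

Let $P^R(\mu)$ be the image of $P_{\varphi_{\mu,R}}$ under π. By Tychonoff's theorem, $P^R$ converges pointwise to some P along a subnet with $R\to\infty$.

For fixed μ and large R, we have $\varphi_{\mu,R}(x)\ge\mu_{\pi(x)}$ on U. Outside U we have $\varphi_{\mu,R}(x)\ge\mu_{\pi(x)}-(\max\mu-\min\mu)$. So (i) and (4.7) show that P satisfies condition (i) of Lemma 4.3.

If $|u(x)-u(y)|\le\|x-y\|^p$ on M, then (ii), (4.6) and (4.7) give
$$|\langle u,P^R(\mu)-P^R(\nu)\rangle|\le2^pK\|\mu-\nu\|_\infty+8tD^p/(R\sigma).$$
So P satisfies condition (ii) of Lemma 4.3 with constant $2^pK$. Hence $\theta^{3/2}\lesssim Kt$. It remains to take the supremum over all trees and apply Lemma 4.2. □

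Fix $Y,C,c_0$. Let $\kappa_p(E)$ be the infimum of all K with the following property: for every PGWVEP on E satisfying (A1) and (A2), and every $t>t_0$, there is a random approximate solution at tolerance t such that
$$\mathbb E\|\xi(\mu,t)-\xi(\nu,t)\|^p\le K\,\frac{\delta(\mu,\nu)}{t-t_0},\qquad\forall\mu,\nu\in\Lambda.\tag{4.8}$$

**Theorem 4.5.** *We have*
$$\kappa_p(E)\asymp\Gamma_p(E)\asymp\Theta(E)^{3/2}.$$
*If $\Gamma_p(E)=\infty$, then for the problem* (4.5) *and any $t>t_0>0$, no random approximate solution satisfies* (4.8) *with a finite K.*

*Proof.* Theorem 3.3 gives $\kappa_p(E)\lesssim\Gamma_p(E)$. If (4.8) holds for the problem (4.5), then the laws of $\xi(\varphi,t)$ satisfy the assumptions of Theorem 4.4 with constant $2K/(t-t_0)$. Hence
$$\Gamma_p(E)\lesssim\Theta(E)^{3/2}\lesssim Kt/(t-t_0).$$
This proves the last assertion. Taking $t=2t_0$ proves the remaining inequalities. □

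**Remark 4.6.** For N points at mutual distance one, Theorem 4.5 gives $\kappa_1\asymp\log N$, the order found in [7].

If $\Lambda=\mathbb R^k$ and the data are Lipschitz in μ, a bound depending on k is elementary on any bounded E. One rounds μ to a randomly shifted grid and returns a $t_0$-solution at the grid point. Theorem 4.5 concerns bounds that do not depend on the parameter space.

**Remark 4.7.** Cone-concavity and cone-convexity alone do not improve the constant when the number of criteria is unrestricted. Let E be convex, $Y=\mathbb R^M$, $C=\mathbb R^M_+$, $c_0=(1,\dots,1)$ and
$$F(x,y,\mu)=\big\{(\min\mu-\mu_v-R\|x-v\|)_{v\in M}\big\}.$$
This mapping is Lipschitz, C-concave in x and constant in y, and $g_\mu=\varphi_{\mu,R}-\min\mu$. The proof of Theorem 4.4 only compares functions with the same M and R. So any K valid in (4.8) for all these problems satisfies $\Gamma_p(E)\lesssim K$. The hypothesis of [23, Theorem 3.8] that they can violate is the solvability of every scalarized problem.

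## 5. Finite-dimensional sets and ellipsoids

In this section, we evaluate the optimal constant. We use the standard volume bounds for the unit ball of an n-dimensional normed space. For $0<r\le1$, a subset with mutual distances greater than r has at most $(3/r)^n$ points, and a maximal such subset has at least $r^{-n}$ points.

**Corollary 5.1.** *If $\dim X=n$, then $\kappa_p(E)\lesssim nD^p$. If E is the unit ball of X, then $\kappa_p(E)\asymp n$.*

*Proof.* Let $T_k$ be a maximal subset of E with mutual distances greater than $3D\,2^{-2^k/n}$. Then $|T_0|=1$ and $|T_k|\le2^{2^k}$. Therefore
$$\Gamma_p(E)^{2/3}\lesssim\sum_k\big(2^kD^p2^{-p2^k/n}\big)^{2/3}\lesssim(nD^p)^{2/3}.$$
The unit ball contains $2^n$ points with mutual distances at least 1/2. They form a tree of height one, so $\Theta(E)^{3/2}\ge2^{-p}n\log2$. Now apply Theorem 4.5. □

**Theorem 5.2.** *Let $a_1\ge a_2\ge\dots>0$ and $E=\{x\in\ell_2:\sum_kx_k^2/a_k^2\le1\}$. Then*
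$$\kappa_1(E)\asymp\sum_{k\ge1}a_k.$$

*Proof.* We take $p=1$. Let $V_j$ be the span of the coordinates $2^j\le k<2^{j+1}$, and put $\alpha_j=a_{2^j}$.

*Upper bound.* Suppose that $A=\sum_ka_k<\infty$. Then $\sum_j2^j\alpha_j\le2A$. Let $x\in E$ have components $x^{(j)}\in V_j$. Since $\sum_j\|x^{(j)}\|^2/\alpha_j^2\le1$, Hölder's inequality gives
$$\sum_j(2^j\|x^{(j)}\|)^{2/3}\le(2A)^{2/3}.$$
Let $\rho_j$ be the smallest of the numbers $2^{-i}a_1$, $0\le i\le2j$, that is at least $\|x^{(j)}\|$. Then $\rho_j\le2\|x^{(j)}\|+4^{-j}a_1$, and so
$$\sum_j(2^j\rho_j)^{2/3}\lesssim A^{2/3}.\tag{5.1}$$

For $j\le n$, approximate $x^{(j)}$ within $4^{j-n}\rho_j$ by a point of a fixed net of the ball of radius $\rho_j$ in $V_j$. This net needs at most $(3\cdot4^{n-j})^{2^j}$ points. Replace the components with $j>n$ by zero. As x varies, the resulting vectors form a set $U_n$ with
$$\log|U_n|\le\sum_{j\le n}\big(\log(2j+1)+2^j\log(3\cdot4^{n-j})\big)\lesssim2^n.$$
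Moreover,
$$2^nd(x,U_n)\le\sum_j2^{-|n-j|}\,2^j\rho_j.$$
By subadditivity and (5.1), $\sum_n(2^nd(x,U_n))^{2/3}\lesssim A^{2/3}$.

For a large universal integer $n_0$, let $T_{n+n_0}$ be the metric projection of $U_n$ onto E, and let $T_n=\{0\}$ for $n<n_0$. These sets are admissible in (1.1), and the projection does not increase distances to points of E. Hence $\Gamma_1(E)\lesssim A$.

*Lower bound.* Fix J. For $0\le j\le J$ put
$$A_J=\sum_{i\le J}2^i\alpha_{i+1},\qquad r_j=\alpha_{j+1}\Big(\frac{2^j\alpha_{j+1}}{A_J}\Big)^{1/2},\qquad y_j=2^jr_j.$$
The sum of the balls of radius $r_j$ in $V_j$ lies in E, and $\sum_jy_j^{2/3}=A_J^{2/3}$.

Call j *dominant* if $y_i\le2^{|i-j|/2}y_j$ for all $i\le J$. Given i, any j maximizing $2^{-|i-j|/2}y_j$ is dominant and satisfies $y_i\le2^{-|i-j|/2}y_j$. So the dominant indices carry a fixed fraction of $\sum_jy_j^{2/3}$. The same is then true for the set L of dominant indices in a suitable residue class modulo 10. For $j<j'$ in L,
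$$r_{j'}\le2^{-(j'-j)/2}r_j\le r_j/32.$$

For each $j\in L$, choose $2^{2^j}$ points with mutual distances at least $r_j/2$ in the ball of radius $r_j$ in $V_j$. Select one point from each block, in increasing order of j. The sums of the selected points are the leaves of a tree.

At the level of block j, different children are at distance at least $s=r_j/2$. Each has diameter at most $2r_j/31\le s/2$. So the tree is separated, and
$$\Theta(E)\ge\sum_{j\in L}\big(\tfrac12y_j\log2\big)^{2/3}\gtrsim A_J^{2/3}.$$
Finally, $\lim_JA_J\ge\frac12\sum_{k\ge2}a_k$ and $\Gamma_1(E)\ge D/2=a_1$. Theorem 4.5 completes the proof. □

**Example 5.3.** Let $s>0$, and let E be the unit ball of the Sobolev space $H^s(\mathbb T^d)$, regarded as a subset of $L_2(\mathbb T^d)$. This is a compact ellipsoid with semiaxes of order $k^{-s/d}$. If $s>d$, every PGWVEP on E satisfying (A1) and (A2) has random approximate solutions whose mean displacement in $L_2$ is Lipschitz in the data, at every tolerance $t>t_0$. If $s\le d$, the problem (4.5) has no such solutions at any positive tolerance.
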